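\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}{\par\medskip\noindent{\bf Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\nn}{\mathbf{n}}

\title{Strong Approximation of Empirical Copula Processes\\ at Nearly the Rate $n^{-1/2}$: Three Derivatives Suffice\\ in Every Dimension, Two Do Not}
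\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask how smooth a $d$-variate copula must be for its empirical copula process to be coupled, for each $n$, with its Gaussian limit at the uniform rate $n^{-1/2}$ up to logarithms. Three bounded derivatives of the copula are enough in every dimension, and no density is needed. The classical assumption of two continuous derivatives is not enough: for every $d\geq 7$ we construct such a copula for which all couplings have error larger than $n^{-15/32}$, with probability tending to one. Two derivatives still give the rate $n^{-3/8}$ up to logarithms, which beats the Bahadur--Kiefer rate $n^{-1/4}$. The upper bounds allow the derivatives to grow at the boundary as they do under tail dependence. They also hold for the normalized tail process on $[0,k/n]^d$, with $k$ in place of $n$.\\
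\noindent{\small {\bf AMS Subject Classifications}: Primary 60F17; secondary 60F15; 62G30; 62H05.}\\
\noindent{\small {\bf Keywords}: Empirical copula processes; Strong invariance principles; Tail processes; Gaussian couplings; Lower bounds.}
\end{abstract}

\section{Introduction}
Consider an i.i.d.\ sequence $X_1,X_2,\ldots$ in $\RR^d$, $d\geq2$, whose distribution function [df] $\mathbb{F}$ has continuous margins $F_1,\ldots,F_d$. The copula $\CC$ of $\mathbb{F}$, introduced by \cite{Sklar1959}, is the df of $U_l=(F_1(X_{l1}),\ldots,F_d(X_{ld}))$. Write $\mathbb{F}_n$ for the empirical df of $X_1,\ldots,X_n$ and $F_{nj}^{-1}$ for its marginal quantile functions. The empirical copula of \cite{Deheuvels1979} and the empirical copula process are
\[
\CC_n(u):=\mathbb{F}_n\big(F_{n1}^{-1}(u_1),\ldots,F_{nd}^{-1}(u_d)\big),\qquad
\GG_n(u):=n^{1/2}\big(\CC_n(u)-\CC(u)\big),\qquad u\in[0,1]^d .
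\]
Under a continuity condition on the first partial derivatives of $\CC$, the process $\GG_n$ converges weakly to the Gaussian process $\BB$ defined in (\ref{limit}) below; see \cite{Ruschendorf1976}, \cite{FRW2004} and \cite{Segers2012}. The strong approximation problem is to find the smallest $V_n$ for which there are copies $\BB_n$ of $\BB$ with
\begin{equation}\label{question}
\sup_{u\in[0,1]^d}|\GG_n(u)-\BB_n(u)|=\mathcal{O}(V_n)\quad\mbox{a.s.}
\end{equation}

For independent margins, \cite{DPY2006} obtained $V_n=n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}$ when $d=2$, and \cite{Deheuvels2009} obtained $n^{-1/(2d)}(\log n)^{2/d}$ when $d\geq3$. \cite{BZ2011}, our starting point, localized the bivariate result to pavements $[0,k_n/n]^2$ with $k_n/n\to\gamma>0$, and regarded its Bahadur--Kiefer rate as the best possible. For bivariate copulas of class $C^2$ they gave the rate $n^{-1/6}\log n$, using \cite{Borisov1982}. For $C^2$ copulas in dimension $d$, \cite{BZ2008} obtained $n^{-1/(4d)}(\log n)^{3/2}$ with a single Gaussian process in $(u,n)$.

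These results first replace $\GG_n$ by a linear function of the empirical process of the $U_l$. That step, due to \cite{Stute1984} and extended by \cite{Segers2012}, uses two derivatives of $\CC$ and costs $n^{-1/4}$ up to logarithms. The corresponding bound for tail processes is of order $k^{-1/4}$; see \cite{BCEV2026}. Yet the uniform quantile process has the same linearization error, and \cite{CR1978} approximated it at the rate $n^{-1/2}\log n$ of \cite{KMT1975}. One may therefore expect the classical $C^2$ assumption to give $n^{-1/2}$, up to logarithms, in (\ref{question}).

We show that this expectation is false, and that one more derivative makes it true in all dimensions. Set $\bar s=s\wedge(1-s)$. For $2\leq\alpha\leq8/3$ we use the following assumption.
\begin{description}
\item[(C.$\alpha$)] For each $j$, $\CC$ is twice differentiable in $u_j$ when $0<u_j<1$, and for some constant $K$,
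\[
|\partial_j^2\CC(u)|\leq K\bar u_j^{-1},\qquad
|\partial_j^2\CC(u)-\partial_j^2\CC(u')|\leq K\bar u_j^{1-\alpha}|u_j-u_j'|^{\alpha-2},
\]
whenever $u'$ differs from $u$ only in the $j$th coordinate, and by at most $\bar u_j/2$.
\end{description}
Assumption (C.2) holds if $\CC$ is $C^2$ on $[0,1]^d$, and also under Condition 4.1 of \cite{Segers2012}. Assumption (C.8/3) holds if $\CC$ has bounded third derivatives. Our results are the following.
\begin{description}
\item[(i)] Under (C.$\alpha$), (\ref{question}) holds with $V_n=n^{-3\alpha/16}(\log n)^{2d+1}$. The power is $n^{-3/8}$ for $\alpha=2$ and $n^{-1/2}$ for $\alpha=8/3$. The tail process $(n/k)^{1/2}\GG_n(ku/n)$ is approximated in probability at the rate $k^{-3\alpha/16}(\log k)^{2d+1}$, with no condition on $k/n$ (Theorem \ref{upper} and Corollary \ref{as}).
\item[(ii)] For every $d\geq7$ there is a copula of class $C^2$ on $[0,1]^d$ for which the left side of (\ref{question}) exceeds $n^{-15/32}$ with probability tending to one, whatever the coupling (Theorem \ref{lower}).
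\end{description}
Thus three is the least integer order of smoothness that gives the rate $n^{-1/2}$, up to logarithms, in every dimension. We do not determine the best exponent for the class $C^2$. It lies in $[3/8,15/32]$ for $d\geq7$, and in $[3/8,1/2]$ for $2\leq d\leq6$. We make no claim about the joint law of the $\BB_n$ for different $n$.

To prove (i), we replace observations by ranks one coordinate at a time. Each replacement acts on the Gaussian approximation as a random time change. We undo the time change by passing to a new copy of the Gaussian process, and so avoid its modulus of continuity. The obstruction in (ii) is that normalized ranks can leave the support of the copula, whereas $\BB$ has no increments there.

The paper proceeds as follows. We prove (i) in \S\ref{sec2} and apply it to tests of tail independence in \S\ref{tests}. The counterexample (ii) is built in \S\ref{sec3}, which does not depend on the proofs of \S\ref{sec2}.

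\section{Approximation of the empirical copula process on pavements}\label{sec2}
\subsection{Gaussian processes}
Let $\mathbf{B}$ be a $\CC$-Brownian bridge, that is, a continuous centered Gaussian process with covariance $\CC(u\wedge v)-\CC(u)\CC(v)$. Let $\mathbf{B}_j(s)=\mathbf{B}(1,\ldots,1,s,1,\ldots,1)$ be its $j$th margin. We set
\begin{equation}\label{limit}
\BB(u):=\mathbf{B}(u)-\sum_{j=1}^d\partial_j\CC(u)\,\mathbf{B}_j(u_j),
\end{equation}
with $\partial_j\CC(u):=0$ when $u_j\in\{0,1\}$. Under (C.2), the difference quotients defining $\partial_j\CC$ converge locally uniformly on $\{0<u_j<1\}$. So $\partial_j\CC$ is continuous there and is a df in the other $d-1$ variables, and $\BB$ has continuous paths. As usual, we enlarge the probability space when needed and glue successive couplings along their common marginal.

For covariance matrices $\Gamma,\Gamma'$ indexed by a finite set $T$, put
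\[
\varrho^2(\Gamma,\Gamma'):=\min\ \max_{t\in T}\EE(X_t-Y_t)^2,
\]
where the minimum is over centered jointly Gaussian pairs with covariances $\Gamma$ and $\Gamma'$. Call a finite family $(\theta_i)$ in $\RR^T$ a \emph{test family} if $\sum_i\theta_i\theta_i^\top$ is diagonal with trace one. For a test family and any vectors $a_t$ of a Hilbert space,
\begin{equation}\label{test}
\sum_i\Big|\sum_t\theta_i(t)a_t\Big|^2\leq\max_t|a_t|^2 .
\end{equation}
The next lemma reduces a coupling problem to a comparison of variances. It combines the minimax theorem with the Gaussian transport map of \cite{OP1982}, written in its eigenbasis as in \cite{FC1995}.

\begin{lemma}\label{criterion}
With the supremum taken over all test families,
\[
\varrho^2(\Gamma,\Gamma')\leq\sup\ \sum_i\Big((\theta_i^\top\Gamma\theta_i)^{1/2}-(\theta_i^\top\Gamma'\theta_i)^{1/2}\Big)^2 .
\]
\end{lemma}
\begin{proof}
Replacing $\Gamma$ by $\Gamma+\epsilon I$ changes the square root of the right side by at most $\epsilon^{1/2}$. By compactness we may thus assume that $\Gamma$ is invertible.

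The admissible joint covariances form a compact convex set. The quantity $\sum_tp_t\EE(X_t-Y_t)^2$ is affine in the joint covariance and in the probability vector $p$. By the minimax theorem and continuity in $p$, it suffices to find a good coupling for each $p$ with positive entries.

Let $P=\mathrm{diag}(p_t^{1/2})$, $V=P\Gamma P$ and $V'=P\Gamma'P$. The matrix $J=V^{-1/2}(V^{1/2}V'V^{1/2})^{1/2}V^{-1/2}$ is positive semidefinite and satisfies $JVJ=V'$, so we may define $Y$ by $PY=JPX$. Let $(e_i)$ be an orthonormal eigenbasis of $J$, with eigenvalues $\tau_i\geq0$. Then $e_i^\top V'e_i=\tau_i^2e_i^\top Ve_i$ and
\[
\EE|PX-PY|^2=\sum_i(1-\tau_i)^2e_i^\top Ve_i .
\]
This is the sum in the statement for the test family $\theta_i=Pe_i$.
\end{proof}

\subsection{Asymptotic theory}
Throughout this subsection (C.$\alpha$) holds, $2\leq k\leq n$ are integers, and
\[
L:=1+\log k,\qquad \kappa:=3\alpha/4-1\in[1/2,1].
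\]
The constants $A$, $c$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $d$ and $K$. If $a(x)$ is a multiple of a power of $x$, then $\xi\prec a(x)$ means that $\PP(|\xi|>Aa(x))\leq Ae^{-x}$ for all $x\geq L$. By the union bound, such an estimate passes to maxima of $k^{O(1)}$ variables.

We work on the scale of counts. Set $Z_l=nU_l$ and $\Lambda(t)=n\CC(t/n)$ for $t\in[0,n]^d$. We also write $\Lambda$ for the associated measure, whose margins are Lebesgue measure. Put $\Lambda_j(t)=\partial_j\CC(t/n)$, $w(s)=s\wedge(n-s)$ and $B(t)=n^{1/2}\mathbf{B}(t/n)$, and let $B_j$ be the margins of $B$. For $0\leq j\leq d$, define
\[
G_j(t):=B(t)-\sum_{i\leq j}\Lambda_i(t)B_i(t_i),\qquad
I_m:=\{0,1,\ldots,m\wedge n\}\cup\{n\},\qquad T_j:=I_k^{j}\times I_{2k}^{d-j}.
\]
Thus $G_d(nu)=n^{1/2}\BB(u)$.

We need two facts. The first is the matrix Bernstein inequality, Theorem 1.4 of \cite{Tropp2012}.

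\medskip\noindent{\bf Fact 1.} Let $Y_l$ be independent centered symmetric $D\times D$ matrices with $\|Y_l\|\leq R$ and $\|\sum_l\EE Y_l^2\|\leq\sigma^2$ in operator norm. Then, for $z>0$,
\[
\PP\Big(\Big\|\sum_lY_l\Big\|\geq z\Big)\leq2D\exp\Big(-\frac{z^2}{2\sigma^2+2Rz/3}\Big).
\]

The second is the dyadic factorization of orthants, familiar from discrepancy theory; see for example \cite{MNT2020}.

\medskip\noindent{\bf Fact 2.} There are maps $\phi:[0,n]^d\to\{0,1\}^D$ and $\psi:T_0\to\{0,1\}^D$, with $\log D\lesssim L$, such that
\[
\ind\{z\leq t\}=\langle\phi(z),\psi(t)\rangle,\qquad |\phi(z)|^2\vee|\psi(t)|^2\leq\beta^2\lesssim L^d .
\]
The components of $\phi$ are indicators of boxes, and $\phi$ is constant on $(2k,n]^d$.

\medskip
To see this in dimension one, number the points of $I_{2k}$ and index the coordinates by dyadic blocks of these numbers. Let $\phi(z)$ mark the blocks containing the first point $\geq z$, and let $\psi(t)$ mark the blocks of the binary partition of $I_{2k}\cap[0,t]$. Tensor products give the general case.

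We begin with known margins. For the uniform law on the square, a rate $n^{-1/2}(\log n)^2$ is proved in \cite{CLB1998}. The couplings available for general laws and dimensions, surveyed by \cite{CMU2026}, lose a power of $n$, so we prove the auxiliary estimate that we need. The idea of comparing a sum of embedded martingales with its averaged version is from \cite{EMZ2020}. The embedding by successive splittings is in the spirit of \cite{Dubins1968}.

\begin{lemma}\label{known}
Let $N_0(t)=\#\{l\leq n:Z_l\leq t\}$. There is a copy of $B$ with $\max_{T_0}|N_0-\Lambda-B|\prec L^dx^{3/2}$.
\end{lemma}
\begin{proof}
\emph{Embedding.} The vector $\xi=\phi(Z_1)$ takes finitely many values $v_1,\ldots,v_q$, all vertices of a cube. Let $a_i$ be its mean given $\xi\in\{v_i,\ldots,v_q\}$. For $i<q$, the point $a_i$ lies inside the segment $[v_i,a_{i+1}]$. Run a standard Brownian motion on the first segment, from $a_1$ until it hits an endpoint. Stop if this endpoint is $v_1$. Otherwise continue from $a_2$ on the second segment, and so on, stopping at the latest at $a_q=v_q$.

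We obtain a martingale $a(u)=\EE\xi+\int_0^ue\,dW$ whose terminal value has the law of $\xi$. Here $W$ is a scalar Brownian motion, and $|e(u)|=\ind\{u<\tau\}$ for the total duration $\tau$. The process $|a(u)|^2-u\wedge\tau$ is a martingale. Hence $\EE[(\tau-u)_+\,|\,\mathcal{F}_u]\leq\beta^2$, and so $\PP(\tau>u+2\beta^2)\leq\PP(\tau>u)/2$. Also $\EE\tau=\EE|\xi-\EE\xi|^2\lesssim\beta^2k/n$, because $\xi$ is constant outside an event of probability at most $2dk/n$. Thus $m(u):=n\PP(\tau>u)$ satisfies
\begin{equation}\label{mu}
m(u)\lesssim k\beta^2/u\quad(u>0),\qquad m(u)\lesssim k\,2^{-u/(2\beta^2)}\quad(u\geq2\beta^2).
\end{equation}

\emph{Coupling.} Take $n$ independent copies $(e_l,W_l,\tau_l)$. Put $V(u)=\sum_le_l(u)e_l(u)^\top$, $\bar V(u)=\EE V(u)$ and
\[
\delta(u):=\sup_{|\theta|=1}\big|(\theta^\top V(u)\theta)^{1/2}-(\theta^\top\bar V(u)\theta)^{1/2}\big| .
\]
Let $\Psi$ be the matrix with columns $\psi(t)$, $t\in T_0$. The martingale $X=\Psi^\top\sum_l\int e_l\,dW_l$ has bracket density $\Gamma=\Psi^\top V\Psi$, and $X(\infty)$ has the law of $N_0-\Lambda$ on $T_0$. Put $\bar\Gamma=\EE\Gamma$. Lemma \ref{criterion} and (\ref{test}) give $\varrho(\Gamma,\bar\Gamma)\leq\beta\delta$.

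The cross-covariances $\Xi$ that achieve this bound form a nonempty compact set, whose graph over $(V,\bar V)$ is closed. We take a Borel selection. With an independent Brownian motion $W'$ and the pseudo-inverse $\Gamma^+$, set
\[
dY=\Xi^\top\Gamma^+dX+(\bar\Gamma-\Xi^\top\Gamma^+\Xi)^{1/2}dW' .
\]
The bracket density of $Y$ is the deterministic matrix $\bar\Gamma$. So $Y(\infty)$ is Gaussian with the covariance of $X(\infty)$, and is a copy of $B$ on $T_0$. Each coordinate of $X-Y$ has total bracket at most $\beta^2\int_0^\infty\delta^2du$.

\emph{The size of $\delta$.} Fix $u$, and let $\omega\geq z\geq1$. Fact 1, with $R=\sigma^2=1/\omega$, gives
\[
\big\|(\bar V+\omega I)^{-1/2}(V-\bar V)(\bar V+\omega I)^{-1/2}\big\|\leq(z/\omega)^{1/2}
\]
outside an event of probability at most $2De^{-3z/8}$. Suppose this holds for all $\omega=2^iz$ with $0\leq i\leq\lceil m(u)\rceil$. For a unit vector $\theta$ we have $v:=\theta^\top\bar V\theta\leq m(u)$. Take the least such $\omega$ with $\omega\geq v$. Then $|\theta^\top V\theta-v|\leq2(z\omega)^{1/2}$, and either $\omega=z$ or $v>\omega/2$. In both cases the square roots differ by at most $(8z)^{1/2}$. Therefore
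\[
\PP(\delta(u)^2>8z)\leq2D(2+m(u))e^{-3z/8}.
\]
By (\ref{mu}), the $L^x$ norm of $\delta(u)^2$ is $\lesssim x+\log_+(\beta^2/u)$ for $x\geq L$. Let $u_0=A\beta^2x$, with $A$ large. The Minkowski and Markov inequalities give $\int_0^{u_0}\delta^2du\lesssim\beta^2x^2$ outside probability $e^{-x}$.

Outside probability $m(u_0)\leq e^{-x}$, all the $\tau_l$ are at most $u_0$. Then $\int_{u_0}^\infty\delta^2du\leq\int_{u_0}^\infty m\,du\lesssim\beta^2$. So all the brackets are $\prec\beta^4x^2$, and the exponential inequality for continuous martingales gives $\max_t|X_t(\infty)-Y_t(\infty)|\prec\beta^2x^{3/2}$.
\end{proof}

We now single out a coordinate $j$ and write $t=(s,y)$, where $s=t_j$ and $y$ collects the other coordinates. We write $\nn$ for $y=(n,\ldots,n)$. The function $F_s(y):=\Lambda_j(s,y)$ is the conditional df of the other coordinates of $Z_1$ given $Z_{1j}=s$. From (C.$\alpha$) and $0\leq F_r\leq1$,
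\begin{equation}\label{lip}
|F_r(y)-F_s(y)|\lesssim1\wedge\frac{|r-s|}{w(s)},\qquad 0<s<n,\quad0\leq r\leq n .
\end{equation}
The following lemma replaces an assumption on mixed derivatives.

\begin{lemma}\label{mixed}
Let $i\neq j$ and $a\geq1$. If $t$ and $t'$ differ only in the $j$th coordinate, and $|t_j-t_j'|\leq a\,w(t_j)^{1/2}+a^2$, then
\[
w(t_i)^{1/2}|\Lambda_i(t)-\Lambda_i(t')|\lesssim a^2\log(2+w(t_i)).
\]
\end{lemma}
\begin{proof}
Put $v=w(t_i)^{1/2}$ and $v'=w(t_j)^{1/2}$. We may assume $v\geq1$. By (\ref{lip}) for the $i$th coordinate, $\Lambda_i$ differs from its difference quotient of step $v$ by $O(1/v)$. So the left side is $\lesssim1+\mu$, where $\mu$ is the $\Lambda$-mass of the set on which $t_i\leq z_i\leq t_i+v$ and $z_j$ lies between $t_j$ and $t_j'$. If $v\wedge v'\leq8a$, then $\mu\leq v\wedge|t_j-t_j'|\leq9a^2$.

Otherwise let $R=(v\wedge v')/2>4a$ and
\[
m(u)=\Lambda\{z:|z_i-t_i|\leq uv,\ |z_j-t_j|\leq uv'\}.
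\]
Then $\mu\leq m(2a)$ and $m(u)\leq4uR$. A twice differentiable function $f$ satisfies
\[
|f(2h)-f(-2h)-2f(h)+2f(-h)|\leq6h^2\sup_{[-2h,2h]}|f''| .
\]
Applying this in each of the two coordinates, with (C.$\alpha$), gives $|m(2u)-4m(u)|\lesssim u^2$ for $2u\leq R$. So $m(u)/u^2$ changes by $O(1)$ when $u$ is doubled, and it is at most $8$ on $(R/2,R]$. Hence $m(2a)\lesssim a^2\log R$.
\end{proof}

For $0<r<n$ and $y,y'\in I_{2k}^{d-1}$, consider the conditional covariance and its integral,
\[
\Sigma_r(y,y'):=F_r(y\wedge y')-F_r(y)F_r(y'),\qquad \cA(s):=\int_0^s\Sigma_r\,dr .
\]
Assumption (C.$\alpha$) controls $\Sigma_r$ entry by entry, whereas (\ref{test}) calls for a Hilbert norm. A family $b=(b(y'))$ in the unit ball of a Hilbert space defines, for a matrix $E$,
\[
\|E\|_b:=\max_y\ \inf\big\{|a|:\ E(y,y')=\langle a,b(y')\rangle\mbox{ for all }y'\big\}\in[0,\infty].
\]
The next lemma shows that the loss of regularity in passing to such a norm does not depend on $d$. It is the source of the numbers $3/8$ and $8/3$.

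\begin{lemma}\label{hilbert}
There is a family $b$ such that $\|\Sigma_r\|_b\lesssim L^{5d/2}$ for $0<r<n$, and
\[
\|\Sigma_r-\Sigma_s\|_b\lesssim L^{5d/2}\delta^\kappa\qquad\mbox{whenever }s\in I_k\setminus\{0,n\},\quad|r-s|\leq\delta w(s),\quad\delta\geq1/k .
\]
\end{lemma}
\begin{proof}
Let $\Delta$ be any matrix with $|\Delta(p,q)|\leq\eta$ and $\sum_{p,q}|\Delta(p,q)|\leq m$. We claim that
\begin{equation}\label{sparse}
\Delta(p,q)=\langle a_p,b_q\rangle\quad\mbox{with}\quad\max_p|a_p|\,\max_q|b_q|\leq2\eta^{3/4}m^{1/4}.
\end{equation}
Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ keeps the rows of $\ell^1$ norm at most $(\eta m)^{1/2}$. These rows have Euclidean norm at most $\sigma:=\eta^{3/4}m^{1/4}$. There are at most $(m/\eta)^{1/2}$ other rows, so the columns of $\Delta_2$ also have norm at most $\sigma$. With coordinate vectors $e_p,e_q$, the choice $a_p=(\Delta_1(p,\cdot),\sigma e_p)$ and $b_q=(e_q,\Delta_2(\cdot,q)/\sigma)$ proves (\ref{sparse}).

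Use Fact 2 in dimension $d-1$, and let $Y$ have df $F_r$. Then $\Sigma_r(y,y')=\psi(y)^\top S_r\psi(y')$, where $S_r$ is the covariance matrix of $\phi(Y)$. We also have
\[
\Sigma_r(y,y')=\big\langle\mathrm{Cov}(\ind\{Y\leq y\},\phi(Y)),\psi(y')\big\rangle .
\]
So the family $b_0=\psi/\max|\psi|$ gives $\|\Sigma_r\|_{b_0}\lesssim L^{d-1}$ for every $r$.

Consider the intervals $[n2^{-l-1},n2^{-l}]$, $l\geq1$, and their reflections about $n/2$. Keep the $O(L)$ intervals that meet $[1/2,(3k/2)\wedge(n-1/2)]$. On each of them, expand $r\mapsto S_r$ in its Faber--Schauder series. Level $0$ is the linear interpolation between the endpoints. Level $i\geq1$ consists of $2^{i-1}$ tents of height one with disjoint interiors. Its coefficients are, up to a factor $-1/2$, second differences of $S_r$ with step comparable to $2^{-i}w(r)$.

Each entry of $S_r$ has the form $\PP(Y\in R\cap R')-\PP(Y\in R)\PP(Y\in R')$ for boxes $R,R'$. By (C.$\alpha$) and the product rule, the entries of a coefficient of level $i$ are therefore $\lesssim2^{-i(\alpha-1)}$. Their absolute values have sum $\lesssim L^{2d-2}$, since $\phi$ has $O(L^{d-1})$ nonzero entries.

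Stack all the coefficients of level $i$ on top of each other, and apply (\ref{sparse}) with $\eta\asymp2^{-i(\alpha-1)}$ and $m\asymp2^iL^{2d}$. The resulting bound is $O(2^{-i\kappa}L^{d/2})$. Multiplication by $\psi(y)$ and $\psi(y')$ costs a factor $O(L^{2d-2})$. Hence there is one family $b_i$ for which all the coefficients of level $i$ of $\Sigma_r$ have norm $\lesssim2^{-i\kappa}L^{5d/2-2}$.

Let $b=\bigoplus_{i\geq0}b_i/(i+2)$. This family lies in the unit ball, and $\|\cdot\|_b\leq(i+2)\|\cdot\|_{b_i}$. The first assertion follows, and it implies the second for $\delta\geq1/2$. For $1/k\leq\delta<1/2$, the points $r$ and $s$ lie in the intervals that we kept, and
\[
\|\Sigma_r-\Sigma_s\|_b\lesssim L^{5d/2-2}\sum_{i\geq0}(i+2)2^{-i\kappa}(1\wedge2^i\delta)\lesssim L^{5d/2}\delta^\kappa .
\]
\end{proof}

For a nondecreasing map $Q:I_k\to[0,n]$, define a covariance matrix on $I_k\times I_{2k}^{d-1}$ by
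\[
\Gamma_Q\big((s,y),(s',y')\big):=\cA(Q(s\wedge s'))(y,y').
\]
Write $\Gamma$ when $Q$ is the identity. We compare $\Gamma_Q$ with $\Gamma$ by exaggerating the time change in both directions and using positivity. This imitates the inequality of \cite{Glaeser1963} for nonnegative functions with bounded second derivative.

\begin{lemma}\label{time}
Let $x\geq1$, and let $Q:I_k\to I_{2k}$ be nondecreasing with $Q(0)=0$ and $Q(n)=n$. Assume that $h(s):=Q(s)-s$ satisfies
\begin{equation}\label{holder}
|h(s)-h(s')|\lesssim(x|s-s'|)^{1/2}+x,\qquad s,s'\in I_k .
\end{equation}
Then $\varrho^2(\Gamma,\Gamma_Q)\lesssim xL^{5d/2+2}k^{(1-\kappa)/2}$.
\end{lemma}
\begin{proof}
Fix $0<\lambda\leq1$. The function $h_\lambda(s)=\min_{s'\in I_k}\{h(s')+\lambda|s-s'|\}$ is $\lambda$-Lipschitz, and (\ref{holder}) gives $|h-h_\lambda|\leq Ax/\lambda$. Put $g=\mathrm{sign}(h_\lambda)(|h_\lambda|-Ax/\lambda)_+$. Then $g$ is $\lambda$-Lipschitz, $|g|\leq|h|$ and $|g-h|\leq2Ax/\lambda$. The maps $Q^\pm(s)=s\pm g(s)/\lambda$ are thus nondecreasing, and they fix $0$ and $n$. Define
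\[
E^\pm(s):=\cA(Q(s))-\cA(s)\pm\lambda\{\cA(s)-\cA(Q^\pm(s))\},
\]
and let $\mathbf{E}^\pm$ be the matrix with entries $E^\pm(s\wedge s')(y,y')$. Then $\Gamma_Q-\Gamma=\mp\lambda\Gamma\pm\lambda\Gamma_{Q^\pm}+\mathbf{E}^\pm$. Since $\Gamma_{Q^\pm}$ is positive semidefinite,
\begin{equation}\label{sandwich}
-\lambda\Gamma+\mathbf{E}^+\ \preceq\ \Gamma_Q-\Gamma\ \preceq\ \lambda\Gamma+\mathbf{E}^- .
\end{equation}

Let $\Theta=xL^{5d/2}k^{(1-\kappa)/2}$, and take $b$ from Lemma \ref{hilbert}. We show that $\|E^\pm(s)\|_b\lesssim\Theta/\lambda$. The matrices vanish for $s\in\{0,n\}$. For other $s$, put $D(u)=\int_s^{s+u}(\Sigma_r-\Sigma_s)dr$. With $g=g(s)$ and $h=h(s)$,
\[
E^\pm(s)=\{\cA(s+h)-\cA(s+g)\}+D(g)\mp\lambda D(\pm g/\lambda).
\]
The first term has norm $\lesssim L^{5d/2}x/\lambda$. By (\ref{holder}), $|g|\lesssim(xw)^{1/2}+x$, where $w=w(s)\leq k$. If $w\leq x$, the other two terms have norm $\lesssim L^{5d/2}x$. If $w>x$, we use Lemma \ref{hilbert} with $\delta=A(x/w)^{1/2}/\lambda$, and find that their norms are
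\[
\lesssim L^{5d/2}(xw)^{1/2}(x/w)^{\kappa/2}\lambda^{-\kappa}\leq\Theta/\lambda .
\]

The quadratic form of $\mathbf{E}^\pm$ is that of the matrix $(\ind\{s\leq s'\}+\ind\{s<s'\})E^\pm(s)(y,y')$. Factor the first term by Fact 2 in dimension one, factor the second through $b$, and take tensor products. This matrix is then written as $\langle a_t,a'_{t'}\rangle$, with $\max|a_t|\max|a'_{t'}|\lesssim L\Theta/\lambda$. By (\ref{test}) and the Cauchy--Schwarz inequality, every test family satisfies $\sum_i|\theta_i^\top\mathbf{E}^\pm\theta_i|\lesssim L\Theta/\lambda$.

Put $v_i=\theta_i^\top\Gamma\theta_i$ and $v_i'=\theta_i^\top\Gamma_Q\theta_i$. We have $\cA(s)(y,y)\leq\Lambda(s,y)$ and $\cA(s)(\nn,\nn)=0$. So the diagonals of $\Gamma$ and $\Gamma_Q$ are at most $2k$, and $\sum_i(v_i+v_i')\leq4k$. Together with (\ref{sandwich}), this gives
\[
\sum_i(|v_i'-v_i|-\lambda v_i)_+\lesssim k\wedge(L\Theta/\lambda).
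\]
For $v,v'\geq0$ we have
\[
(\sqrt{v'}-\sqrt v)^2\leq2\int_0^1(|v'-v|-\lambda v)_+\,d\lambda .
\]
Indeed, the right side equals $|v'-v|^2/v$ if $|v'-v|<v$, and is at least $|v'-v|$ otherwise. Integration over $\lambda$ gives $\sum_i(\sqrt{v_i'}-\sqrt{v_i})^2\lesssim L^2\Theta$, and Lemma \ref{criterion} completes the proof.
\end{proof}

We can now state our first main result. The value $1$ is included in the index set so that the lower-dimensional margins are approximated at the same time.

\begin{theorem}\label{upper}
Let $d\geq2$, and assume {\rm(C.$\alpha$)} for some $2\leq\alpha\leq8/3$. There is a constant $A=A(d,K)$ with the following property. For all integers $2\leq k\leq n$, one can construct a copy $\BB_{n,k}$ of $\BB$ such that, for all $x\geq0$,
\[
\PP\left(\sup_{u\in([0,k/n]\cup\{1\})^d}|\GG_n(u)-\BB_{n,k}(u)|>A\Big(\frac kn\Big)^{1/2}\frac{(x+\log k)^{2d+1}}{k^{3\alpha/16}}\right)\leq e^{-x}.
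\]
\end{theorem}
\begin{proof}
Replace the first $j$ coordinates of each $Z_l$ by their ranks, and let $N_j(t)$ count the resulting points in $[0,t]$. Then $n\CC_n(u)=N_d(\lceil nu\rceil)$. Put
\[
\varepsilon:=k^{(1-\kappa)/4}x^{2d+1}=k^{1/2-3\alpha/16}x^{2d+1}.
\]
We prove by induction on $j$ that, for a suitable copy of $B$,
\begin{equation}\label{induction}
\max_{T_j}|N_j-\Lambda-G_j|\prec\varepsilon .
\end{equation}
The case $j=0$ is Lemma \ref{known}. Let $B$ satisfy (\ref{induction}) for $j-1$. The construction below does not depend on $x$.

In the estimates we may assume $x\leq ck$, with $c$ small. Indeed, the difference in (\ref{induction}) vanishes at $(n,\ldots,n)$. At the other points of $T_j$, each of $N_j$, $\Lambda$ and $|G_j|$ is $\lesssim k+x$ outside probability $Ae^{-x}$, whatever the coupling.

\emph{Step 1. A Gaussian quantile function.} Set $Q(n)=n$. For the other $s\in I_k$, let $Q(s)$ be the least $r\in\{0,\ldots,2k\wedge n\}$ with $r+B_j(r)\geq s$, or $2k\wedge n$ if there is none. The map $Q$ is nondecreasing, and $Q(0)=0$. Outside probability $Ae^{-x}$,
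\[
|B_j(r)-B_j(r')|\lesssim(x|r-r'|)^{1/2}\qquad\mbox{for all }r,r'\in I_{2k}.
\]
We work on this event. Since $x\leq ck$, the required $r$ exists. Its minimality gives
\begin{equation}\label{inverse}
h(s):=Q(s)-s=-B_j(Q(s))+O(x^{1/2}),\qquad s\in I_k .
\end{equation}
Thus $z=|h(s)-h(s')|$ satisfies $z\lesssim x^{1/2}(|s-s'|+z)^{1/2}+x^{1/2}$, which implies (\ref{holder}). In particular,
\begin{equation}\label{hsize}
|h(s)|\lesssim(xw(s))^{1/2}+x .
\end{equation}

\emph{Step 2. Ranking acts as a time change.} Let $(s,y)\in T_j$, so that $(Q(s),y)\in T_{j-1}$. Since $G_{j-1}(r,\nn)=B_j(r)$, the induction hypothesis and (\ref{inverse}) give $N_{j-1}(Q(s),\nn)-s\prec\varepsilon$. By the definition of ranks,
\[
N_{j-1}(r,y)=N_j\big(N_{j-1}(r,\nn),y\big),
\]
and $N_j(\cdot,y)$ is $1$-Lipschitz on the integers. Hence $N_j(s,y)-N_{j-1}(Q(s),y)\prec\varepsilon$. Moreover, by (\ref{lip}), (\ref{hsize}) and (\ref{inverse}),
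\[
\Lambda(Q(s),y)-\Lambda(s,y)=\int_s^{Q(s)}F_r(y)\,dr=-F_{Q(s)}(y)B_j(Q(s))+O(x).
\]
A second use of the induction hypothesis yields
\begin{equation}\label{changed}
\max_{(s,y)\in T_j}|N_j(s,y)-\Lambda(s,y)-G_j(Q(s),y)|\prec\varepsilon .
\end{equation}

\emph{Step 3. Removing the time change.} Represent $B(t)=\mathcal{W}(\ind_{[0,t]}-\Lambda(t)/n)$, where $\mathcal{W}$ is Gaussian white noise with intensity $\Lambda$. Let $z_{-j}$ denote the coordinates of $z$ other than $z_j$, and define
\[
M(s,y):=\mathcal{W}\big(z\mapsto\ind\{z_j\leq s\}(\ind\{z_{-j}\leq y\}-F_{z_j}(y))\big),\qquad H:=B-M .
\]
The integrands of $M$ are orthogonal to all functions of $z_j$, and those of $H$ are functions of $z_j$. So $M$ and $H$ are independent. Also $M(s,\nn)=0$, so $B_j=H(\cdot,\nn)$ and $Q$ is a function of $H$.

On $T_j$, the field $M$ has covariance $\Gamma$. Given $H$, the field $M(Q(s),y)$ is centered Gaussian with covariance $\Gamma_Q$. For each of the finitely many values of $Q$, choose a coupling that attains $\varrho(\Gamma,\Gamma_Q)$. This produces a field $M'$ on $T_j$ whose conditional law given $H$ is that of $M$. By Lemma \ref{time} and the Gaussian tail bound,
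\begin{equation}\label{Mclose}
\max_{T_j}|M(Q(s),y)-M'(s,y)|\prec xL^{5d/4+1}k^{(1-\kappa)/4}\leq\varepsilon .
\end{equation}
The field $B':=M'+H$ has the law of $B$ on $T_j$. Extend it to a copy of the whole process, and let $G_j'$ be the corresponding copy of $G_j$. On $I_k$ we have $B_j'=B_j$. Since $Q(n)=n$, (\ref{Mclose}) also gives $\max_{I_k}|B_i'-B_i|\prec\varepsilon$ for $i<j$.

Put $R(s,y)=H(s,y)-F_s(y)B_j(s)$. Then
\begin{align*}
G_j(Q(s),y)&=M(Q(s),y)+R(Q(s),y)-\sum_{i<j}\Lambda_i(Q(s),y)B_i(y_i),\\
G_j'(s,y)&=M'(s,y)+R(s,y)-\sum_{i<j}\Lambda_i(s,y)B_i'(y_i).
\end{align*}
We have $B_i(y_i)\prec(xw(y_i))^{1/2}$. By (\ref{hsize}) and Lemma \ref{mixed} with $a=Ax^{1/2}$, the difference of the two sums is $\prec\varepsilon$.

The variable $R(s,y)$ is the white noise integral of the centered version of $\ind\{z_j\leq s\}(F_{z_j}(y)-F_s(y))$. For fixed $s,s'$, the difference of two such functions is constant to the left of $s\wedge s'$ and zero to the right of $s\vee s'$. So, for $0<s<n$, (\ref{lip}) gives
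\[
\mathrm{Var}\{R(s',y)-R(s,y)\}\lesssim\Big(1\wedge\frac{|s-s'|}{w(s)}\Big)^2\big(w(s)+|s-s'|\big).
\]
This is $\lesssim x$ when $|s-s'|\lesssim(xw(s))^{1/2}+x$. A union bound over such pairs of grid points, and over $y$, shows that $R(Q(s),y)-R(s,y)\prec x$. Combining these estimates with (\ref{changed}) and (\ref{Mclose}) proves (\ref{induction}) for $B'$.

\emph{Step 4. Leaving the grid.} Let $B$ satisfy (\ref{induction}) for $j=d$. For $t\in([0,k]\cup\{n\})^d$, put $t'=\lceil t\rceil\in T_d$. Then $|\Lambda(t)-\Lambda(t')|\leq d$. The variance of an increment of $B$ is at most the $\ell^1$ distance between its two points. Dudley's entropy bound and Gaussian concentration on each unit cell thus give $\sup_t|B(t)-B(t')|\prec x^{1/2}$.

By (\ref{lip}), and by Lemma \ref{mixed} with $a=1$, we have $w(t_i')^{1/2}|\Lambda_i(t)-\Lambda_i(t')|\lesssim L$. Hence $\sup_t|G_d(t)-G_d(t')|\prec Lx^{1/2}$, and
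\[
\sup_t|n^{1/2}\GG_n(t/n)-G_d(t)|\prec\varepsilon .
\]
The theorem follows on replacing $x$ by $x+AL$.
\end{proof}

\begin{corollary}\label{as}
Assume {\rm(C.$\alpha$)} for some $2\leq\alpha\leq8/3$.
\begin{description}
\item[(i)] On a suitable probability space, {\rm(\ref{question})} holds with $V_n=n^{-3\alpha/16}(\log n)^{2d+1}$.
\item[(ii)] For any integers $2\leq k_n\leq n$,
\[
\Big(\frac n{k_n}\Big)^{1/2}\sup_{u\in[0,k_n/n]^d}|\GG_n(u)-\BB_{n,k_n}(u)|=\mathcal{O}_{\PP}\big(k_n^{-3\alpha/16}(\log k_n)^{2d+1}\big).
\]
\end{description}
\end{corollary}
\begin{proof}
Take the couplings of Theorem \ref{upper} conditionally independent given the sample sequence. For (i), use $k=n$, $x=2\log n$ and the Borel--Cantelli lemma. For (ii), use $k=k_n$ and a large fixed $x$.
\end{proof}

\begin{remark}\rm
The power $n^{-1/2}$ obtained for $\alpha=8/3$ cannot be improved, because $\GG_n(\cdot,1,\ldots,1)$ has jumps of this size. Assumption (C.8/3) follows from the bounds $|\partial_j^m\CC(u)|\leq K\bar u_j^{1-m}$ for $m=2,3$. These hold in the following examples.
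\begin{itemize}
\item For the Clayton copula with $\theta>0$, which is tail dependent, $\partial_j\CC=(1+au_j^\theta)^{-1-1/\theta}$, with $a\in[0,\infty]$ free of $u_j$. Its first two derivatives in $\log u_j$ are bounded uniformly in $a$.
\item For a nonsingular Gaussian copula, $\partial_j\CC$ has bounded derivatives in the normal quantile $z$ of $u_j$. Moreover $z'=O(\bar u_j^{-1})$ and $z''=O(\bar u_j^{-2})$.
\item The uniform law on $\{u:u_1+\cdots+u_d\in\mathbb{Z}\}$ has no density. Its df is
\[
\prod_ju_j+\sum_{m\neq0}\prod_j\frac{e^{2\pi imu_j}-1}{2\pi im},
\]
which is of class $C^3$ for $d\geq5$.
\end{itemize}
\end{remark}

\subsection{Application to tests of tail independence}\label{tests}
Let $d=2$, $2\leq k\leq n$ and $\gamma=k/n$. Consider the hypothesis
\[
\mathscr{H}_0:\quad\CC(u,v)=uv\quad\mbox{on }[0,2\gamma\wedge1]^2,
\]
with no assumption on $\CC$ elsewhere. Let $\mathcal{T}$ be either the supremum norm on $[0,1]^2$ or the norm of $L^2(u^{2\nu_1}v^{2\nu_2}du\,dv)$, with $\nu_1,\nu_2>-1/2$. Put
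\[
\mathcal{T}_{n,k}:=\mathcal{T}\big(\gamma^{-1}\GG_n(\gamma\,\cdot,\gamma\,\cdot)\big).
\]
In the second case, $\mathcal{T}_{n,k}^2$ is a rescaling of the weighted statistic of \cite{BZ2011}. For $\gamma\in[0,1]$, let $\BB^\gamma$ be a continuous centered Gaussian process with covariance $(u\wedge u'-\gamma uu')(v\wedge v'-\gamma vv')$. Fix $0<p<1$, and let $c_\gamma$ be the $(1-p)$-quantile of $\mathcal{T}(\BB^\gamma)$.

\begin{corollary}
Under $\mathscr{H}_0$, with a constant $A$ depending only on $p$ and $\mathcal{T}$,
\[
|\PP(\mathcal{T}_{n,k}>c_\gamma)-p|\leq A\,n^{1/2}k^{-1}(\log n)^5 .
\]
\end{corollary}
\begin{proof}
Outside probability $2e^{-k/4}$, the $k$th order statistics of both coordinates of the $U_l$ are below $2\gamma$. On that event, $\mathcal{T}_{n,k}$ depends only on the $U_l$ truncated at $2\gamma$, whose law is the same as under independence. We may therefore assume $\CC(u,v)=uv$ everywhere.

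Theorem \ref{upper}, with $\alpha=8/3$ and $x=\log n$, couples $\mathcal{T}_{n,k}$ and $\mathcal{T}(\BB^\gamma)$ within $An^{1/2}k^{-1}(\log n)^5$, outside probability $1/n$. It remains to bound the slope of the df $D_\gamma$ of $\mathcal{T}(\BB^\gamma)$ near $c_\gamma$. The covariance of $\BB^\gamma$ decreases with $\gamma$ in the positive semidefinite order. Anderson's inequality thus gives $D_\gamma\geq D_0>0$ on $(0,\infty)$, and $c_\gamma\geq c_1>0$. Since Gaussian measures are log-concave, $\log D_\gamma$ is concave. So the slope of $D_\gamma$ on $[c_1/2,\infty)$ is at most $(4/c_1)\log(1/D_0(c_1/4))$, uniformly in $\gamma$.
\end{proof}

The test is thus asymptotically of level $p$ as soon as $k^2/n$, the expected number of points in the pavement, grows faster than $(\log n)^{10}$.

\section{A lower bound for twice differentiable copulas}\label{sec3}
Our second main result shows that the loss of a power of $n$ for $\alpha=2$ is unavoidable when $d\geq7$.

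\begin{theorem}\label{lower}
For every $d\geq7$ there is a copula $\CC$, twice continuously differentiable on $[0,1]^d$, with the following property. For every sequence of couplings of $\GG_n$ with copies $\BB_n$ of $\BB$,
\[
\lim_{n\to\infty}\PP\Big(\sup_{u\in[0,1]^d}|\GG_n(u)-\BB_n(u)|>n^{-15/32}\Big)=1 .
\]
\end{theorem}

The proof uses a vector-valued additive function $F$ of six variables, and a signed density $\rho$ that is nonnegative where $F\neq0$. The fast Walsh--Hadamard transform lets us make the df of $\rho$ very small. We can then switch $\rho$ on and off within a very thin slab of a seventh variable, while keeping the second derivatives bounded. Ranking moves the observations out of this slab, and $F$ detects them.

\begin{proof}
It suffices to treat $d=7$, since we may append independent uniform coordinates. The notation below is local to this proof, and implicit constants are absolute. Let $m\geq1$ and $r=4^m$.

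\medskip\emph{Step 1. A discrete signed measure.} Let $H$ be the $4\times4$ orthogonal matrix with $-1/2$ on the diagonal and $1/2$ elsewhere. For $0\leq i\leq m$, put $O_i=H^{\otimes i}\otimes I_4^{\otimes(m-i)}$. The entries of $O_m$ are $\pm r^{-1/2}$. The matrix $T_i=O_iO_{i-1}^\top$ has exactly four nonzero entries in each row and column, all equal to $\pm1/2$.

We define a set of \emph{nodes} $v$, each carrying a vector $p(v)\in\RR^r$. Every node has a formal negative $-v$, with $p(-v)=-p(v)$. Nodes and their negatives are called signed nodes. The main nodes are the pairs $(i,a)$ with $0\leq i\leq m$ and $1\leq a\leq r$, and $p(i,a)$ is row $a$ of $O_i$.

For $v=(i,a)$ with $i\geq1$, the identity $O_i=T_iO_{i-1}$ reads $2p(v)=p(v_1)+\cdots+p(v_4)$, where $v_1,\ldots,v_4$ are signed nodes of layer $i-1$. For each such $v$, add three new nodes $z_1,z_2,z_3$ with vectors $p(v_1)+p(v_2)$, $p(v_3)+p(v_4)$ and $2p(v)$. List the four triples
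\begin{equation}\label{triples}
(z_1,-v_1,-v_2),\quad(z_2,-v_3,-v_4),\quad(z_3,-z_1,-z_2),\quad(v,v,-z_3).
\end{equation}
In each of them the three vectors sum to zero. For each main node $v$ in layer $0$ or $m$, also add a new node $o_v$ with vector zero, and list the triple $e_v=(v,o_v,-o_v)$.

There are $N\asymp mr$ nodes, and each occurs, up to sign, in a bounded number of listed triples. Each layer is an orthonormal basis, and each main vector enters a bounded number of the added vectors. Hence
\begin{equation}\label{frame}
\sum_v\langle p(v),\theta\rangle^2\lesssim m|\theta|^2,\qquad\theta\in\RR^r .
\end{equation}

Write $[v]=\delta_v-\delta_{-v}$. For a triple $e$ of signed nodes, let $\sigma_e$ be the sum of $\delta_{e'}-\delta_{-e'}$ over the three cyclic shifts $e'$ of $e$. All three margins of $\sigma_e$ equal the sum of $[v]$ over the entries $v$ of $e$. Let $\sigma_{i,a}$ be half the sum of the $\sigma_e$ over the triples (\ref{triples}). Its margins equal $[i,a]-\sum_bT_i(a,b)[i-1,b]$. Since $O_i^\top T_i=O_{i-1}^\top$, the margins of
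\[
\zeta_b:=\sum_{i=1}^m\sum_{a=1}^rO_i(a,b)\,\sigma_{i,a}
\]
telescope to $\sum_aO_m(a,b)[m,a]-[0,b]$. On six-tuples of signed nodes, define
\[
\rho_0:=\sum_{v\ \mathrm{in\ layers}\ 0,\,m}\sigma_{e_v}\otimes\sigma_{e_v}-\sum_{b=1}^r\zeta_b\otimes\zeta_b,
\qquad F(v_1,\ldots,v_6):=\sum_{j=1}^6p(v_j).
\]
We use three properties of $\rho_0$.
\begin{description}
\item[(a)] The measures $\zeta_b\otimes\zeta_b$, and the negative atoms of $\sigma_{e_v}\otimes\sigma_{e_v}$, are carried by $\{F=0\}$. On $\{F\neq0\}$, the measure $\rho_0$ consists of $36r$ atoms of mass one, at which $F=\pm2p(v)$. Under the uniform law on these atoms, $F$ is centered, $|F|=2$, and $F$ has covariance $4I/r$.
\item[(b)] The joint margin of any one of the first three and any one of the last three coordinates is
\[
\sum_{a,b}O_m(a,b)\big([m,a]\otimes[0,b]+[0,b]\otimes[m,a]\big).
\]
Indeed, the diagonal terms cancel because $O_m$ is orthogonal.
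\item[(c)] We have $\rho_0=\sum Y(e,e')\,\sigma_e\otimes\sigma_{e'}$, a sum over listed triples, where $Y$ is symmetric, $|Y|\leq1$ and $\sum_{e'}|Y(e,e')|\leq mr^{1/2}$. This holds because each $O_iO_{i'}^\top$ is orthogonal. Consequently every one-dimensional margin of $|\rho_0|$ has atoms $\lesssim mr^{1/2}$, and the total mass of $|\rho_0|$ is $\lesssim m^2r^{3/2}$.
\end{description}

\emph{Step 2. A signed density with a small df.} Let $g=r^{1/2}$. Cut $[0,1/4)$ into $g$ equal periods, and each period into $2N$ left-closed cells of length $\delta=1/(8gN)$. Label the cells by the signed nodes, in the same order in every period, with $v$ next to $-v$. Let $f_v$ be the probability density made of $g$ equal rescaled copies of a fixed smooth bump, one in the middle third of each cell labelled $v$. Then $f_v\lesssim N$ and $|f_v'|\lesssim gN^2$.

Replace each atom $(v_1,\ldots,v_6)$ of $\rho_0$ by the density $\prod_jf_{v_j}(y_j)$. We obtain a smooth signed density $\rho$ on $[0,1]^6$, whose negative part $\rho^-$ is also smooth. Through the labels, $F$ becomes a step function on $[0,1/4)^6$, which we extend by zero. We claim that
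\begin{equation}\label{smalldf}
\sup_y\Big|\int_{[0,y]}\rho\,\Big|\lesssim r^{-3/2}.
\end{equation}

Let $\Phi_v$ be the df of $f_v$, and put $\Phi(y)=4y\wedge1$ and $D_v=\Phi_v-\Phi_{-v}$. Then $|\Phi_v-\Phi|\leq1/g$ and $|D_v|\leq1/g$. Moreover $D_v$ vanishes outside the cells labelled $\pm v$. For $e=(v_1,v_2,v_3)$, a telescoping of products shows that the smoothed version of $\sigma_e$ has df
\begin{equation}\label{expansion}
\sum_{j=1}^3(D_{v_1}+D_{v_2}+D_{v_3})(y_j)\prod_{i\leq3,\ i\neq j}\Phi(y_i)+O(g^{-2}).
\end{equation}
Both the main term and the remainder vanish unless $e$ contains, up to sign, the label of one of $y_1,y_2,y_3$. So at a given point of $[0,1]^6$, only a bounded number of the pairs $(e,e')$ in (c) contribute. The remainders therefore contribute $O(g^{-3})$ in total.

The products of main terms add up to nine terms. Each is a product of factors $\Phi$ and of the df of the smoothed margin in (b). At most one summand of that df is nonzero at a given point, so it is at most $r^{-1/2}g^{-2}$ in absolute value. This proves (\ref{smalldf}).

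\medskip\emph{Step 3. The copula.} Write the points of $[0,1]^7$ as $(s,y)$. Set
\[
\omega=r^{-3/4},\qquad h=r^{-39/10},\qquad a=hr^{3/2}m^{-2}.
\]
For $m\geq m_0$, with $m_0$ large, choose disjoint closed intervals $J_m\subset[1/8,1/4]$ with lengths $\omega$ and centers $s_m$. Fix a smooth $\chi:\RR\to[0,1]$, supported in $[-1/4,1/4]$ and equal to one on $[-1/8,1/8]$. With $\rho$ the density built for this $m$, define
\[
c_m(s,y):=a\,\chi\Big(\frac{s-s_m}{\omega}\Big)\rho^-(y)+a\,\chi\Big(\frac{s-s_m}{h}\Big)\rho(y).
\]
Since $h\leq\omega/2$, we have $c_m\geq0$. Its df $C_m$ is smooth. By (c), (\ref{smalldf}) and the bounds on $f_v$,
\begin{align*}
|\partial_s^2C_m|&\lesssim a\,m^2r^{3/2}/\omega+a\,r^{-3/2}/h=r^{-3/20}+m^{-2},\\
|\partial_s\partial_{y_j}C_m|&\lesssim a\,mr^{1/2}N\lesssim r^{-9/10},\\
|\partial_{y_i}\partial_{y_j}C_m|&\lesssim a\,\omega\,mr^{1/2}gN^2\lesssim m\,r^{-3/20}\qquad(1\leq i,j\leq6).
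\end{align*}
These bounds are summable in $m$, and $C_m$ and its gradient vanish at the origin. So $c_*=\sum_{m\geq m_0}c_m$ has a df of class $C^2$ on $[0,1]^7$. Its marginal densities $\mu_0(s),\mu_1(y_1),\ldots,\mu_6(y_6)$ are of class $C^1$ and are supported in $[0,1/4]$. For $m_0$ large they are at most $1/2$, and so is the total mass $\mu$.

It remains to correct the margins. Let $b:[0,1]\to[0,1]$ be smooth, zero on $[0,1/3]$, with integral $(1-\mu)/2$. The functions $b_i=1-\mu_i-b$, $i=0,1$, are nonnegative and have the same integral as $b$. Define
\[
c(s,y):=c_*(s,y)+\frac{2}{1-\mu}\big\{b_0(s)b(y_1)+b(s)b_1(y_1)\big\}\prod_{j=2}^6\frac{1-\mu_j(y_j)}{1-\mu}.
\]
This density has uniform margins and equals $c_*$ on $[0,1/3]^7$. Its df $\CC$ is a copula of class $C^2$ on $[0,1]^7$.

\medskip\emph{Step 4. A statistic that vanishes on the Gaussian limit.} For large $n$, let $m$ be the least integer with $n^{1/2}h\leq1/m$. Then $m\to\infty$ and $n^{1/2}h\asymp1/m$. With the objects attached to this $m$, put
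\[
W=[s_m-\omega/4,\,s_m-h)\cup[s_m+h,\,s_m+\omega/4),\qquad G(s,y)=\ind_W(s)F(y).
\]
For a function $f$ on $[0,1]^7$, define $\int G\,df$ by linearity from the increments of $f$ over boxes.

The set $\{G\neq0\}$ is a finite union of boxes $\Pi$, each the product of an interval of $W$ and six cells. By (a), the closure of each such $\Pi$ has a neighborhood on which $c=0$. So $\CC$ has zero increment over $\Pi$, and so does $\mathbf{B}$, almost surely. Also, when $u_j$ is an endpoint of the $j$th side of $\Pi$, the increment of $\partial_j\CC$ over the other six sides is zero. By (\ref{limit}), every copy $\BB_n$ of $\BB$ has zero increment over $\Pi$, almost surely.

Let $R_{lj}$ be the ranks, and put $\widehat U_{lj}=(R_{lj}-1)/n$. The increment of $n\CC_n$ over a left-closed box counts the points $\widehat U_l$ in it. So the error $\mathcal{E}=n^{1/2}(\GG_n-\BB_n)$ satisfies
\[
\sum_{l=1}^nG(\widehat U_l)=\int G\,d\mathcal{E}\quad\mbox{a.s.}
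\]
We now use the additive form of $F$. The right side equals $\sum_v\lambda_vp(v)$, where each $\lambda_v$ is a signed sum of $O(g)$ increments of $\mathcal{E}$. These increments are over boxes in which $s$ runs through an interval of $W$, one $y_j$ through a cell labelled $\pm v$, and the other $y_i$ through $[0,1/4)$. Hence $|\lambda_v|\lesssim g\sup|\mathcal{E}|$. By (\ref{frame}),
\begin{equation}\label{detect}
\Big|\sum_{l=1}^nG(\widehat U_l)\Big|\lesssim(mN)^{1/2}g\,\sup|\mathcal{E}|\lesssim mr\,\sup|\mathcal{E}| .
\end{equation}

\medskip\emph{Step 5. The size of the statistic.} Call an observation $U_l=(S_l,Y_l)$ \emph{marked} if $S_l\in J_m$ and $F(Y_l)\neq0$. By (a), a marked observation has $|S_l-s_m|\leq h/4$ almost surely. The probability of being marked is $q=36\,r\,a\,h\int\chi$, so that
\[
nq\asymp r^{5/2}m^{-4}\longrightarrow\infty .
\]

With probability tending to one, $\max_{l,j}|\widehat U_{lj}-U_{lj}|\leq mn^{-1/2}$. This bound is $o(\delta)$ and $o(\omega)$. The densities $f_v$ are carried by the middle thirds of the cells, so on this event ranking changes no label of an observation in the support of $c_m$. It follows that $G(\widehat U_l)=0$ if $U_l$ is unmarked. If $U_l$ is marked, then $G(\widehat U_l)=\ind_W(\widehat S_l)F(Y_l)$, where $\widehat S_l$ is the first coordinate of $\widehat U_l$.

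Let $\hat s$ be the proportion of the $S_l$ that are at most $s_m$. For every marked observation, $|\widehat S_l-\hat s|$ is at most the proportion of first coordinates within $h/4$ of $s_m$. This proportion is $O_\PP(h)=o_\PP(n^{-1/2})$. On the other hand, $n^{1/2}(\hat s-s_m)/\{s_m(1-s_m)\}^{1/2}$ is asymptotically standard normal, while $n^{1/2}h\to0$ and $n^{1/2}\omega\to\infty$. So, with probability tending to one, all marked observations have $\widehat S_l\in W$, and
\[
\sum_{l=1}^nG(\widehat U_l)=Z:=\sum_{l=1}^n\ind\{U_l\mbox{ is marked}\}F(Y_l).
\]

By (a), $Z$ is a sum of i.i.d.\ centered vectors of norm $0$ or $2$, with covariance $4qI/r$. Therefore
\[
\EE|Z|^2=4nq,\qquad\mathrm{Var}\,|Z|^2\leq16nq+32(nq)^2/r,
\]
and $|Z|^2/(4nq)\to1$ in probability. Combined with (\ref{detect}), this gives $\sup|\mathcal{E}|\gtrsim r^{1/4}m^{-3}$ with probability tending to one. Finally, $n\leq h^{-2}=r^{39/5}$, so
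\[
n^{1/32}\leq r^{39/160}=o(r^{1/4}m^{-3}).
\]
Division by $n^{1/2}$ completes the proof.
\end{proof}

\begin{thebibliography}{}

\bibitem[Borisov(1982)]{Borisov1982}
Borisov, I.~S. (1982).
\newblock Approximation of empirical fields that are constructed from vector observations with dependent coordinates.
\newblock {\em Sibirsk. Mat. Zh.}, {\bf 23}(5), 31--41.

\bibitem[Bouzebda and Zari(2008)]{BZ2008}
Bouzebda, S. and Zari, T. (2008).
\newblock Strong approximation of empirical copula processes by Gaussian processes.
\newblock arXiv:0811.3330.

\bibitem[Bouzebda and Zari(2011)]{BZ2011}
Bouzebda, S. and Zari, T. (2011).
\newblock A strong invariance theorem of the tail empirical copula processes.
\newblock arXiv:1110.3437.

\bibitem[B{\"u}cher {\em et~al.}(2026)]{BCEV2026}
B{\"u}cher, A., Choi, Y., Effertz, K., and Volgushev, S. (2026).
\newblock Empirical tail dependence functions in high dimensions: uniform linearizations and inference.
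\newblock arXiv:2604.00585.

\bibitem[Castelle and Laurent-Bonvalot(1998)]{CLB1998}
Castelle, N. and Laurent-Bonvalot, F. (1998).
\newblock Strong approximations of bivariate uniform empirical processes.
\newblock {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, {\bf 34}(4), 425--480.

\bibitem[Cattaneo {\em et~al.}(2026)]{CMU2026}
Cattaneo, M.~D., Masini, R.~P., and Underwood, W.~G. (2026).
\newblock Higher-order Yurinskii coupling.
\newblock arXiv:2611.41795.

\bibitem[Cs{\"o}rg{\H{o}} and R{\'e}v{\'e}sz(1978)]{CR1978}
Cs{\"o}rg{\H{o}}, M. and R{\'e}v{\'e}sz, P. (1978).
\newblock Strong approximations of the quantile process.
\newblock {\em Ann. Statist.}, {\bf 6}(4), 882--894.

\bibitem[Deheuvels(1979)]{Deheuvels1979}
Deheuvels, P. (1979).
\newblock La fonction de d\'ependance empirique et ses propri\'et\'es. Un test non param\'etrique d'ind\'ependance.
\newblock {\em Acad. Roy. Belg. Bull. Cl. Sci. (5)}, {\bf 65}(6), 274--292.

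\bibitem[Deheuvels(2009)]{Deheuvels2009}
Deheuvels, P. (2009).
\newblock A multivariate Bahadur--Kiefer representation for the empirical copula process.
\newblock {\em Zap. Nauchn. Sem. POMI}, {\bf 364}, 120--147.

\bibitem[Deheuvels {\em et~al.}(2006)]{DPY2006}
Deheuvels, P., Peccati, G., and Yor, M. (2006).
\newblock On quadratic functionals of the Brownian sheet and related processes.
\newblock {\em Stochastic Process. Appl.}, {\bf 116}(3), 493--538.

\bibitem[Dubins(1968)]{Dubins1968}
Dubins, L.~E. (1968).
\newblock On a theorem of Skorohod.
\newblock {\em Ann. Math. Statist.}, {\bf 39}, 2094--2097.

\bibitem[Eldan {\em et~al.}(2020)]{EMZ2020}
Eldan, R., Mikulincer, D., and Zhai, A. (2020).
\newblock The CLT in high dimensions: quantitative bounds via martingale embedding.
\newblock {\em Ann. Probab.}, {\bf 48}(5), 2494--2524.

\bibitem[Fermanian {\em et~al.}(2004)]{FRW2004}
Fermanian, J.-D., Radulovi{\'c}, D., and Wegkamp, M. (2004).
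\newblock Weak convergence of empirical copula processes.
\newblock {\em Bernoulli}, {\bf 10}(5), 847--860.

\bibitem[Fuchs and Caves(1995)]{FC1995}
Fuchs, C.~A. and Caves, C.~M. (1995).
\newblock Mathematical techniques for quantum communication theory.
\newblock {\em Open Syst. Inf. Dyn.}, {\bf 3}, 345--356.

\bibitem[Glaeser(1963)]{Glaeser1963}
Glaeser, G. (1963).
\newblock Racine carr\'ee d'une fonction diff\'erentiable.
\newblock {\em Ann. Inst. Fourier}, {\bf 13}(2), 203--210.

\bibitem[Koml{\'o}s {\em et~al.}(1975)]{KMT1975}
Koml{\'o}s, J., Major, P., and Tusn{\'a}dy, G. (1975).
\newblock An approximation of partial sums of independent RV's, and the sample DF. I.
\newblock {\em Z. Wahrsch. Verw. Gebiete}, {\bf 32}, 111--131.

\bibitem[Matou{\v{s}}ek {\em et~al.}(2020)]{MNT2020}
Matou{\v{s}}ek, J., Nikolov, A., and Talwar, K. (2020).
\newblock Factorization norms and hereditary discrepancy.
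\newblock {\em Int. Math. Res. Not.}, {\bf 2020}(3), 751--780.

\bibitem[Olkin and Pukelsheim(1982)]{OP1982}
Olkin, I. and Pukelsheim, F. (1982).
\newblock The distance between two random vectors with given dispersion matrices.
\newblock {\em Linear Algebra Appl.}, {\bf 48}, 257--263.

\bibitem[R{\"u}schendorf(1976)]{Ruschendorf1976}
R{\"u}schendorf, L. (1976).
\newblock Asymptotic distributions of multivariate rank order statistics.
\newblock {\em Ann. Statist.}, {\bf 4}(5), 912--923.

\bibitem[Segers(2012)]{Segers2012}
Segers, J. (2012).
\newblock Asymptotics of empirical copula processes under non-restrictive smoothness assumptions.
\newblock {\em Bernoulli}, {\bf 18}(3), 764--782.

\bibitem[Sklar(1959)]{Sklar1959}
Sklar, A. (1959).
\newblock Fonctions de r\'epartition \`a $n$ dimensions et leurs marges.
\newblock {\em Publ. Inst. Statist. Univ. Paris}, {\bf 8}, 229--231.

\bibitem[Stute(1984)]{Stute1984}
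Stute, W. (1984).
\newblock The oscillation behavior of empirical processes: the multivariate case.
\newblock {\em Ann. Probab.}, {\bf 12}, 361--379.

\bibitem[Tropp(2012)]{Tropp2012}
Tropp, J.~A. (2012).
\newblock User-friendly tail bounds for sums of random matrices.
\newblock {\em Found. Comput. Math.}, {\bf 12}(4), 389--434.

\end{thebibliography}
\end{document}
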